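# A Short Proof of the Degree Bound for High Order Binary Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high order perceptron placed after a layer of $n$ ordinary perceptrons with $d$ real inputs never needs a polynomial of degree above $\min\{d,n\}$. Mayoraz proved this bound and added that a product of hidden units is needed only if their hyperplanes have a common point. We derive both statements from a single identity, which expresses a newly cut cell through its trace on the cutting hyperplane and the cells left uncut. The proof takes two paragraphs and treats all arrangements alike, degenerate or not. It uses no determinant, cell count, perturbation, shattered set or linear dependence, and it applies on any convex set of inputs.

## 1 Introduction

A layer of $n$ perceptrons divides the input space $\mathbb{R}^d$ into cells and gives each cell a code $(b_1,\dots,b_n)\in\{-1,+1\}^n$. A high order unit reading this code evaluates a polynomial

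$$\sum_{K\subseteq\{1,\dots,n\}} w_K\prod_{k\in K}b_k . \tag{1}$$

On the whole cube, all $2^n$ terms may be required. Mayoraz [4] showed that, on the codes that actually occur, the terms with $|K|\le d$ are enough to represent any function.

In dimension one the reason is plain: a step function is a constant plus one term for each step. This note gives a proof of nearly the same simplicity in every dimension. Its only geometric input is that a convex set cut by a hyperplane meets that hyperplane in a convex set of smaller dimension.

## 2 Definitions and Notations

An *arrangement* $\mathcal H=\{H_1,\dots,H_n\}$ is a finite family of closed half-spaces of $\mathbb{R}^d$, with no assumption on their position. The hyperplane bounding $H_k$ is written $H_k^o$. We regard $b_k$ as the function equal to $+1$ on $H_k$ and to $-1$ elsewhere.

Throughout, $X$ is a non-empty convex subset of $\mathbb{R}^d$, and $\dim X$ is the dimension of its affine hull. A *cell of $\mathcal H$ in $X$* is a non-empty subset of $X$ obtained by prescribing the values of $b_1,\dots,b_n$. The cells are convex and partition $X$. Some of them may have smaller dimension than $X$. The *indicator* $\mathbf 1_C$ of a cell $C$ is $1$ on $C$ and $0$ on the rest of $X$.

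By a *polynomial* we mean an expression of the form (1) with real coefficients, so its degree is automatically at most $n$. It is constant on each cell, and it *represents* the function that assigns this constant to the cell.

For $X=\mathbb{R}^d$, the codes of the cells form the set called $D_{\mathcal H}$ in [4]. A partial Boolean function on $D_{\mathcal H}$ is therefore a function on the cells with values $\pm1$.

## 3 Main results

For $X=\mathbb{R}^d$ and values $\pm 1$, the two theorems below are Theorems 3.1 and 3.2 of [4], where the first is also credited to Gurvits. For the open regions of an arrangement, the degree bound goes back to Varchenko and Gelfand [7]. The simplest earlier proof known to us uses the shattering argument of Gurvits [3] and Smolensky [6].

The induction we use, which deletes a hyperplane and restricts to it, is classical. It underlies Schläfli's count of cells, the proof in [4] and an exact sequence of [7]. Open convex domains have been treated in [1, 2]. Our contribution is to reduce the inductive step to identity (2). We compare the proofs at the end of this section.

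> **Theorem 3.1** Every real function on the cells of $\mathcal H$ in $X$ is represented by a polynomial of degree at most $\min\{\dim X,\,n\}$.

**Proof:** It suffices to represent the indicator of each cell with degree at most $\dim X$. We use induction on $n$, for all $X$ at once. For $n=0$, take the constant $1$. For $n\ge1$, let $\mathcal H'=\{H_1,\dots,H_{n-1}\}$. Adding $H_n$ leaves some cells of $\mathcal H'$ in $X$ *whole* and *splits* each of the others into two halves. The induction hypothesis covers the whole cells. So let $S$ be a split cell, let $\varepsilon=\pm1$, and let $C$ be the half of $S$ on which $b_n=\varepsilon$.

Being convex, every split cell meets $Y=X\cap H_n^o$. Moreover $\dim Y<\dim X$, since $S$ has a point off $H_n^o$. By induction, some polynomial $q$ in $b_1,\dots,b_{n-1}$, of degree at most $\dim Y$, agrees on $Y$ with the indicator of $S\cap Y$. As $q$ is constant on each cell of $\mathcal H'$, it equals $1$ on $S$ and $0$ on every other split cell. Hence, on $X$,

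$$\mathbf 1_C\;=\;\frac{1+\varepsilon b_n}{2}\,q\;-\;\sum_{W\text{ whole}}c_W\,\mathbf 1_W , \tag{2}$$

where $c_W$ is the constant value of $\frac12(1+\varepsilon b_n)\,q$ on $W$. Every summand on the right is represented with degree at most $\dim X$. $\triangle$

| cell $(b_1b_2b_3)$ | $+++$ | $---$ | $+-+$ | $+--$ | $-++$ | $-+-$ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| kind | whole | whole, $W$ | half | half, $C$ | half | half |
| $q=\frac12(1-b_2)$ | 0 | 1 | 1 | 1 | 0 | 0 |
| $\frac12(1-b_3)\,q$ | 0 | 1 | 0 | 1 | 0 | 0 |
| $\mathbf 1_W=\frac14(1-b_1)(1-b_2)$ | 0 | 1 | 0 | 0 | 0 | 0 |
| $\mathbf 1_C=\frac12(1-b_3)\,q-\mathbf 1_W$ | 0 | 0 | 0 | 1 | 0 | 0 |

*Figure 1: Identity (2) for the half-planes $x_1\ge0$, $x_2\ge0$ and $x_1+x_2\ge0$ of $\mathbb{R}^2$. The split cell $S$ is the quadrant $x_1\ge0$, $x_2<0$.*

> **Theorem 3.2** The polynomial of Theorem 3.1 can be chosen so that each of its terms $\prod_{k\in K}b_k$ satisfies
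> $$|K|\le\dim X\qquad\text{and}\qquad X\cap\bigcap_{k\in K}H_k^o\neq\emptyset ,$$
> where the intersection is $X$ when $K=\emptyset$.

**Proof:** Add the second condition to the induction hypothesis above. It holds for the constant $1$, and by induction for the polynomials of the whole cells. Any other term in (2) has index set $K$ or $K\cup\{n\}$, where $K$ indexes a term of $q$. By induction, $Y\cap\bigcap_{k\in K}H_k^o$ contains a point. This point lies in $X$ and on $H_n^o$, so the condition holds for both $K$ and $K\cup\{n\}$. $\triangle$

We now list what the earlier arguments need and this one does without.

*The determinant proof.* The argument of [4] assumes general position and counts the cells to obtain a square matrix. It then identifies blocks of this matrix through bijections between sets of cells, factors the determinant, and removes the assumption by a perturbation. None of these steps is needed for (2). This matters for Theorem 3.2: the arrangement of Figure 1 has six cells and seven permitted terms, so its matrix is not square.

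*The exact sequence.* The closest relative of (2) is the exact sequence of [7], as recalled in [8, Proposition 2.8]. It matches each open region of $H_n^o$ with a pair of adjacent open regions, defines the jump of a function across $H_n^o$, and determines the kernel and image of the jump map. For the cells considered here, that matching fails. In Figure 1 the line $H_3^o$ carries three cells, but only two cells are split. Identity (2) asks only that every split cell meet the hyperplane. It is unaffected when a whole cell meets it too, which is why degenerate arrangements need no separate treatment.

*The shattering proof.* Call $K$ *shattered* if all sign patterns occur on it. A complete proof of the two theorems for $X=\mathbb{R}^d$ along the lines of [3, 6] has four steps.

1. Represent the function by a polynomial of unrestricted degree.
2. If a pattern $(\varepsilon_k)_{k\in K}$ is missing, expand the relation $\prod_{k\in K}(1+\varepsilon_kb_k)=0$. By induction on the degree, these relations eliminate all terms that are not shattered (see [5, Lemma 3.1]).
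3. Show that a linear dependence among the normals indexed by $K$ forces a pattern to be missing.
4. Conclude from the independence of the remaining normals that $|K|\le d$ and that their hyperplanes meet.

That proof is also short, and the gain over it lies in the number of ideas more than in the number of lines. It combines an algebraic lemma and a geometric lemma through an auxiliary notion, and it creates terms of high degree in order to remove them. The proof above has one inductive step and no lemma, never mentions the normals, and produces only permitted terms.

## 4 Simple usage of the results

The set $X$ was introduced for the sake of the induction, but it can also record prior knowledge about the data. Suppose that an input consists of the starting time $s$ and the ending time $t$ of an event within one day. Let the hidden layer compare each of them with the hours $1,\dots,23$, so that $d=2$ and $n=46$.

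Theorem 3.1 leaves $1+46+\binom{46}{2}=1082$ possible terms. Theorem 3.2 with $X=\mathbb{R}^2$ discards the pairs of parallel lines and leaves $1+46+23^2=576$.

The data, however, lie in the convex set $X=\{(s,t): 0\le s<t<24\}$, where the lines $s=i$ and $t=j$ meet only if $i<j$. With this choice, Theorem 3.2 leaves $1+46+\binom{23}{2}=300$ terms. There are exactly $\binom{25}{2}=300$ cells in $X$, one for each pair of hours $0\le\lfloor s\rfloor\le\lfloor t\rfloor\le23$. These terms therefore form a basis, and no smaller set of terms can represent every function of the cells.
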